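\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eod}{\hfill$\Box$}
\newcommand{\qedd}{\hfill$\blacksquare$}

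\title{Recovering pure generalized Nash equilibria with logarithmic error in monotone mixed-integer games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover an approximate pure generalized Nash equilibrium of a mixed-integer game from a mixed-strategy one, a question left open by Ananduta and Grammatico. For every monotone game in which each discrete variable has bounded influence, we show that the error in both marginal costs and shared constraints can be kept to $O(\log n)$, where $n$ counts the variables and constraints. Rounding the mixed strategies can force an error of order $\sqrt n$. Our bound does not depend on the ranges of integer or continuous variables, needs neither a potential nor strong monotonicity, and is attained by solving $O(\log n)$ convex equilibrium problems in expectation. It follows from a vector-balancing theorem for nonlinear monotone operators. In particular, every monotone $L$-Lipschitz operator on $\R^n$ with a zero has an integer point at which all its components are $O(L\log n)$.
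\end{abstract}

\section{Introduction}
Appliances are switched on or off, flows are routed in whole units, and a firm either stays out of a market or supplies a minimum quantity. Selfish agents who take such decisions while sharing limited resources play a generalized mixed-integer (GMI) game \cite{sagratella17,harks25,ananduta21}. If the indivisibilities are ignored and the pseudogradient is monotone, then a generalized Nash equilibrium (GNE) exists under mild conditions, and distributed splitting methods find it \cite{yi19}. With indivisibilities, a pure GNE can fail to exist already for two agents with two actions each. One would like to know how much of the convex theory survives approximately, and how the loss grows with the size of the game.

The available guarantees rely on additional structure. Best-response methods reach approximate equilibria of potential GMI games \cite{sagratella17}. For games without shared constraints whose relaxed best responses form a contraction in a weighted block-maximum norm, \cite{fabiani23} confines the best-response iterates and all equilibria to a bounded region. For general games, convexification and cutting-plane methods \cite{harks25,duguet25,hao26} search for exact or approximate equilibria of a given instance, but do not say in advance which accuracy is attainable.

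Ananduta and Grammatico \cite{ananduta21} take another route. They let the agents randomize, impose the constraints in expectation, and compute a mixed-strategy GNE (MS-GNE) by a Bregman version of the forward-reflected-backward (FoRB) splitting \cite{malitsky20}. In their conclusion, they ask how to obtain a pure, or approximately pure, GNE from it. In this paper, we answer that question for monotone games.

The immediate answer is to round. If $n$ variables are rounded by at most $\delta$ and the pseudogradient is $L$-Lipschitz, then each marginal cost changes by at most $L\delta\sqrt n$. As far as we know, no better order has been available for general monotone games. Better bounds are known in three special situations. For aggregative games with a low-dimensional aggregate, the Shapley--Folkman lemma applies \cite{starr69,liu20}. For $N$-agent finite games with $M$ actions each, in which no agent changes another's cost by more than $\beta$, a sample of a mixed Nash equilibrium has regret at most $\beta\sqrt{8N\log(2MN)}$ with positive probability \cite{azrieli13}. This is strong when all interactions are uniformly weak, but $\beta$ can be of order $L\delta^2$, and shared constraints are not covered. Finally, if the pseudogradient is affine, rounding is a problem of linear discrepancy. There, partial coloring gives a logarithmic bound \cite{spencer85}, and the recent solution of the Koml\'os problem gives a constant \cite{guo26}. A link between discrepancy and approximate equilibria appears in \cite{arieli17}. Perturbing capacities or budgets to restore existence is a familiar device in market design \cite{nguyen18,barman18}.

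The main obstacle is nonlinearity. There are strongly monotone games in which \emph{every} rounding of the mixed equilibrium has an error of order $\sqrt n$ (Example \ref{ex:round}). The difficulty of using partial coloring for non-additive functions is also noted in \cite{hollender25}, for a different notion of discrepancy. We therefore let the equilibrium move. Each agent samples an action and is charged a switching cost for leaving it, and the convex game is solved again. This step is an equilibrium analogue of Rothvoss's projection of a random point onto a convex body \cite{rothvoss17}. We prove that, with constant probability, it halves a bound on the amount of randomization. In the proof, monotonicity takes over the role of linearity.

Our contributions are the following:
\begin{itemize}
\item We prove that a monotone inclusion with discrete variables has a pure solution with error $O(\ell\delta\log n)$ whenever its relaxation is solvable (Theorem \ref{th:main}). Here, $\delta$ is the size of the indivisibilities and $\ell$ bounds the Euclidean norm of the effect of a \emph{single} discrete variable. This is the hypothesis of the Koml\'os problem, imposed on a nonlinear operator.
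\item We deduce that every variational MS-GNE of a monotone GMI game can be turned into a pure approximate GNE (Theorem \ref{th:game}). Local constraints hold exactly. The errors in incentives and capacities are logarithmic, for all agents and resources simultaneously.
\item We give a semi-decentralized implementation that uses polynomially many FoRB iterations in expectation (Proposition \ref{pr:forb}).
\end{itemize}
Section \ref{sec:ex} gives applications and shows that the bounds are optimal up to the factor $\log n$ and an absolute constant. We do not know whether the logarithm is necessary.

\subsection*{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $(a)_+=\max\{a,0\}$. Vectors are partitioned into blocks, $\omega=\col((\omega_k)_{k\in\mc K})$, and
\[
\|\omega\|_1:=\textstyle\sum_{k\in\mc K}\|\omega_k\|\ \ge\ \|\omega\| .
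\]
An operator $T$ is monotone if $\ip{T(\omega)-T(\omega')}{\omega-\omega'}\ge0$ for all $\omega,\omega'$. The set of zeros of an operator is $\zer(\cdot)$. The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. The largest convex minorant of a function $\psi$ is $\bar\psi$, and $\partial$ is the convex subdifferential.

\begin{definition}[Granular function]\label{def:gran}
Let $\delta>0$. A function $\psi$ is $\delta$-granular if the blocks split as $\mc K=\mc K^{\rm b}\cup\mc K^{\rm s}\cup\mc K^{\rm c}$, those in $\mc K^{\rm s}\cup\mc K^{\rm c}$ are one-dimensional, and
\[
\psi(\omega)=\sum_{k\in\mc K^{\rm b}\cup\mc K^{\rm s}}\psi_k(\omega_k)+\psi_0\big((\omega_k)_{k\in\mc K^{\rm c}}\big),
\]
where $\psi_0$ is proper, closed and convex, each $Z_k:=\dom\psi_k$ is nonempty, and:
\begin{enumerate}
\item for $k\in\mc K^{\rm b}$, $Z_k$ is compact with diameter at most $\delta$, and $\psi_k$ is continuous on $Z_k$;
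\item for $k\in\mc K^{\rm s}$, $Z_k\subseteq\R$ is closed, its gaps (the bounded components of $\R\setminus Z_k$) have length at most $\delta$, and $\psi_k$ agrees on $Z_k$ with a convex function from $\R$ to $\R$.
\end{enumerate}
The blocks in $\mc K^{\rm b}\cup\mc K^{\rm s}$ are called discrete, and those in $\mc K^{\rm c}$ continuous. \eod
\end{definition}

\begin{example}
An integer variable of any range is a block in $\mc K^{\rm s}$ with $\delta=1$. So is an on/off variable in $\{0\}\cup[\underline y,\overline y]$, with $\delta=\underline y$. A finite action set of any size, encoded by unit vectors and carrying arbitrary costs, is a block in $\mc K^{\rm b}$ with $\delta=\sqrt2$. \eod
\end{example}

\begin{definition}[Lottery]
A lottery for a $\delta$-granular function $\psi$ is a finitely supported probability distribution $\mu$ on $\dom\psi$ under which the blocks are independent, the continuous blocks are deterministic, and any two points of $\supp\mu$ differ by at most $\delta$ in each block. We set
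\[
D(\mu,z):=\E_{\zeta\sim\mu}\|\zeta-z\|_1,\qquad W(\mu):=\E_{z\sim\mu}D(\mu,z),
\]
and call $W(\mu)$ the spread of $\mu$. \eod
\end{definition}

\section{A class of monotone mixed-integer games}\label{sec:game}
Each agent $i\in\mc I=\{1,\dots,N\}$ controls a vector $z_i$ made of $n_i$ blocks. We write $z=\col((z_i)_{i\in\mc I})$, and $z_{-i}$ for the decisions of the agents other than $i$. The game is
\begin{equation}\label{eq:game}
\forall i\in\mc I:\qquad \min_{z_i}\ c_i(z_i)+J_i(z_i,z_{-i})\quad\text{s.t.}\quad Hz:=\sum_{j\in\mc I}H_jz_j\le\rho ,
\end{equation}
where $\rho\in\R^{n_\rho}$ collects the capacities. The private cost $c_i$ equals $+\infty$ outside the local feasible set, so it encodes all local and integrality constraints. Let
\[
c(z)=\sum_{i\in\mc I}c_i(z_i),\quad F_i=\nabla_{z_i}J_i,\quad F=\col((F_i)_{i\in\mc I}),\quad n=n_\rho+\sum_{i\in\mc I}n_i .
\]
Throughout, $n\ge2$.

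\begin{assumption}\label{as:mon}
Each $c_i$ is $\delta$-granular. Each $J_i$ is real-valued, and differentiable and convex in $z_i$. The pseudogradient $F$ is continuous and monotone on the whole space. \eod
\end{assumption}

\begin{assumption}\label{as:inf}
There are $\ell_F,\ell_H>0$ such that
\[
\|F(z+\eta)-F(z)\|\le\ell_F\|\eta\|,\qquad\|H\eta\|\le\ell_H\|\eta\|,
\]
for all $z$ and all $\eta$ supported on a single discrete block. \eod
\end{assumption}

A Lipschitz constant of $F$ is a valid choice of $\ell_F$, but $\ell_F$ can be smaller by a factor of order $\sqrt n$. Likewise, for scalar blocks, $\ell_H$ bounds only the column norms of $H$. It does not grow with the number of agents who share a resource.

Replacing each $c_i$ by $\bar c_i$ in \eqref{eq:game} gives a convex game, which we call the relaxed game. By Lemma \ref{le:env} below, this amounts to letting the agents play lotteries. Each agent pays its expected private cost, while $J_i$ and the shared constraints are evaluated at the expected decisions, as in \cite[Remark 1]{ananduta21}. We thus call an equilibrium of the relaxed game an MS-GNE.

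\begin{assumption}\label{as:ex}
There is a variational MS-GNE, that is, a pair $(x^\star,\lambda^\star)$ with
\[
0\in\partial\bar c(x^\star)+F(x^\star)+H^\top\lambda^\star,\qquad 0\le\lambda^\star\perp\rho-Hx^\star\ge0 .
\]
\eod
\end{assumption}
This holds, for instance, if $\dom c$ is bounded and $Hx<\rho$ for some $x\in\dom\bar c$.

\begin{example}[The games of \cite{ananduta21}]
In \cite{ananduta21}, agent $i$ chooses a finite action $a_i$ and a vector $y_i$ in a compact convex set, and contributes $h_i^{\rm d}(a_i)+h_i^{\rm c}(y_i)$ to the shared constraints. Encode $a_i$ by a unit vector $e_{a_i}$. Take $z_i=(e_{a_i},y_i,h^{\rm c}_i(y_i))$ as a single block in $\mc K^{\rm b}$, ranging over the locally feasible pairs $(a_i,y_i)$, and let $J_i$ be the expected cost. The shared constraints become linear, and \cite[Assumptions 1--2]{ananduta21} imply Assumptions \ref{as:mon}--\ref{as:inf}.

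If no local constraint links $a_i$ to $y_i$ and $h_i^{\rm c}$ is linear, we can instead treat $y_i$ as continuous. Then $\delta=\sqrt2$, and the relaxed game is exactly the mixed-strategy extension of \cite{ananduta21}. With linking constraints, our relaxation is tighter, since it imposes them on each realization. \eod
\end{example}

\subsection*{Problem statement}
We look for a pure profile that is an equilibrium once the capacities are slightly adjusted and deviations carry a small cost per unit.

\begin{definition}\label{def:gne}
A profile $z\in\dom c$ is a pure variational $(\varepsilon,\kappa)$-GNE if there are $\tilde\rho$ and $\lambda$ such that
\begin{equation}\label{eq:cap}
\|\tilde\rho-\rho\|_\infty\le\kappa,\qquad 0\le\lambda\perp\tilde\rho-Hz\ge0,
\end{equation}
and, for all $i\in\mc I$ and all $\zeta_i$,
\begin{equation}\label{eq:inc}
c_i(z_i)\le c_i(\zeta_i)+\ip{F_i(z)+H_i^\top\lambda}{\zeta_i-z_i}+\varepsilon\|\zeta_i-z_i\|_1 .
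\end{equation}
\eod
\end{definition}

Let $G_i(\zeta_i)$ be the decrease in the cost of agent $i$ when it deviates from $z_i$ to $\zeta_i$. If $J_i$ is $\sigma$-strongly convex in $z_i$, where $\sigma=0$ is always admissible, then \eqref{eq:inc} gives
\begin{equation}\label{eq:gain}
G_i(\zeta_i)\le\varepsilon\|\zeta_i-z_i\|_1-\tfrac\sigma2\|\zeta_i-z_i\|^2+\ip{\lambda}{H_i(\zeta_i-z_i)} .
\end{equation}
By \eqref{eq:cap}, the last term is nonpositive for every deviation that respects the capacities $\tilde\rho$. Hence no such deviation gains more than $\varepsilon$ per unit of change. Given a variational MS-GNE, we want to compute a pure variational $(\varepsilon,\kappa)$-GNE with $\varepsilon$ and $\kappa$ nearly independent of $n$.

\section{Formulation as a monotone inclusion with discrete variables}\label{sec:incl}
We treat the prices as $n_\rho$ additional continuous blocks. With $\theta=\ell_F/\ell_H$ and $\lambda=\theta\nu$, define
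\begin{equation}\label{eq:kkt}
T(z,\nu)=\col\big(F(z)+\theta H^\top\nu,\ \theta(\rho-Hz)\big),\qquad\psi(z,\nu)=c(z)+\iota_{\R^{n_\rho}_{\ge0}}(\nu).
\end{equation}
The operator $T$ is the sum of $\col(F,0)$, a skew-symmetric linear map and a constant. Thus, under Assumptions \ref{as:mon}--\ref{as:ex}, the pair \eqref{eq:kkt} satisfies the next assumption with $\ell=\sqrt2\,\ell_F$ and $\omega^\star=(x^\star,\lambda^\star/\theta)$.

\begin{assumption}\label{as:T}
The function $\psi$ is $\delta$-granular with $n\ge2$ blocks. The operator $T$ is continuous and monotone, and $\omega^\star\in\zer(T+\partial\bar\psi)$. For some $\ell>0$, we have $\|T(\omega+\eta)-T(\omega)\|\le\ell\|\eta\|$ for all $\omega$ and all $\eta$ supported on a single discrete block. \eod
\end{assumption}

No bound is placed on the influence of the continuous blocks. This matters because a single price can affect all agents.

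\begin{definition}\label{def:sol}
A point $z\in\dom\psi$ is a pure $\varepsilon$-solution if
\begin{equation}\label{eq:pure}
\psi(z)\le\psi(\zeta)+\ip{T(z)}{\zeta-z}+\varepsilon\|\zeta-z\|_1\qquad\text{for all }\zeta .
\end{equation}
A pair $(\mu,v)$, where $\mu$ is a lottery with mean $x$, is a mixed solution for $\psi$ if every point of $\supp\mu$ minimizes $\psi+\ip v\cdot$ and $\|v-T(x)\|\le\ell\delta$. \eod
\end{definition}

The tolerance $\ell\delta$ allows the convex subproblems to be solved inexactly. The next lemma shows that each $x\in\zer(T+\partial\bar\psi)$ yields a mixed solution with mean $x$ and $v=T(x)$.

\begin{lemma}\label{le:env}
Let $\psi$ be $\delta$-granular.
\begin{enumerate}[(i)]
\item The function $\bar\psi$ equals $\sum_k\bar\psi_k+\psi_0$ and is proper and closed. For $k\in\mc K^{\rm s}$, $\bar\psi_k$ interpolates $\psi_k$ linearly across the gaps of $Z_k$. Each $x\in\dom\bar\psi$ is the mean of a lottery $\mu$ with $\E_\mu\psi=\bar\psi(x)$.
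\item A lottery $\mu$ with mean $x$ is supported on minimizers of $\psi+\ip v\cdot$ if and only if $\E_\mu\psi=\bar\psi(x)$ and $-v\in\partial\bar\psi(x)$. \eod
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:basic}.
\end{proof}

\section{Equilibrium recovery via random anchoring}\label{sec:alg}
We first solve the abstract problem of Section \ref{sec:incl}. We then return to the game and discuss the implementation.

\subsection{Random anchoring method}
Replacing $T$ by $T(\delta\,\cdot)/(\ell\delta)$ and $\psi$ by $\psi(\delta\,\cdot)/(\ell\delta^2)$ reduces Assumption \ref{as:T} to the case $\ell=\delta=1$, and divides $\varepsilon$ in \eqref{eq:pure} by $\ell\delta$. We describe and analyze the method in these units, with the constants
\[
s=2^{17},\qquad R=2^{15}.
\]
Let $\mc K^{\rm u}=\mc K^{\rm s}\cup\mc K^{\rm c}$ be the set of blocks whose range can be large. Given a mixed solution $(\mu,v)$ with mean $x$, a point $z\in\supp\mu$, called the anchor, and numbers $\tau_k\ge1$, define
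\begin{equation}\label{eq:anch}
\psi^z:=\psi+s\|\cdot-z\|_1+w,\qquad w:=\sum_{k\in\mc K^{\rm u}}w_k,\qquad w_k(\zeta):=s\tau_k\big(|\zeta_k-x_k|-R\big)_+ .
\end{equation}
The function $\psi^z$ is again $1$-granular, with the same domain as $\psi$. Its second term is a switching cost. The terms $w_k$, which we call walls, discourage long moves.

Algorithm \ref{alg} repeatedly solves the problem for $\psi^z$ with a random anchor. It keeps a wall only if the block has moved close to it or past it. The counter $\tau_k$ grows while the wall of block $k$ is unused and restarts once it is kept. As a result, most walls are steep, but the walls kept on any one block have a small total slope.

\begin{algorithm}[t]
\caption{Random anchoring (in units where $\ell=\delta=1$)}\label{alg}
\textbf{Initialization}\\
Take a mixed solution $(\mu,v)$ with mean $\omega^\star$. Set $m=n$, and $\tau_k=11$ for all $k\in\mc K^{\rm u}$.

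\textbf{While $m>R$, perform the following round:}
\begin{enumerate}
\item Draw $z\sim\mu$. If $D(\mu,z)>4m$, repeat this step.
\item Compute any mixed solution $(\mu',v')$ for $\psi^z$ in \eqref{eq:anch}. If $D(\mu',z)>m/4$, return to step 1.
\item With $x,x'$ the means of $\mu,\mu'$, let $\mc M=\{k\in\mc K^{\rm u}\mid |x_k'-x_k|\ge R-1\}$ and set
\[
\psi\leftarrow\psi+s\|\cdot-z\|_1+\textstyle\sum_{k\in\mc M}w_k,\qquad(\mu,v)\leftarrow(\mu',v'),\qquad m\leftarrow m/2 .
\]
\item Set $\tau_k\leftarrow1$ for $k\in\mc M$, and $\tau_k\leftarrow\tau_k+1$ for $k\in\mc K^{\rm u}\setminus\mc M$.
\end{enumerate}
\textbf{Output} a point of $\supp\mu$ closest in $\|\cdot\|_1$ to the mean of $\mu$.
\end{algorithm}

The next two lemmas show that step 2 is well defined and that it succeeds often. The second is the core of the paper.

\begin{lemma}\label{le:exist}
Let $T$ be continuous and monotone, let $\psi$ be $1$-granular, and let $(\mu,v)$ be a mixed solution for $\psi$, with $\ell=1$. Then $\zer(T+\partial\overline{\psi^z})\neq\varnothing$ for each $z\in\supp\mu$. \eod
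\end{lemma}
\begin{proof}
See Appendix \ref{ap:basic}.
\end{proof}

\begin{lemma}[Halving]\label{le:half}
Let $\psi$ be $1$-granular and let $T$ satisfy the continuity, monotonicity and influence conditions of Assumption \ref{as:T} with $\ell=1$. Let $(\mu,v)$ be a mixed solution for $\psi$, let $m\ge R$, and suppose that
\begin{equation}\label{eq:inv}
W(\mu)\le m,\qquad\tau_k\ge1\ \ (k\in\mc K^{\rm u}),\qquad\sum_{k\in\mc K^{\rm u}}e^{-\tau_k}\le\frac mR .
\end{equation}
Then, with probability at least $1/2$ over $z\sim\mu$, we have $D(\mu,z)\le4m$ and every mixed solution $(\mu',v')$ for $\psi^z$ satisfies $D(\mu',z)\le m/4$. \eod
\end{lemma}
\begin{proof}
See Appendix \ref{ap:half}.
\end{proof}

\begin{theorem}[Pure solutions of monotone inclusions]\label{th:main}
Let Assumption \ref{as:T} hold. Then there is a pure $\varepsilon$-solution $z$ with
\[
\varepsilon=2^{18}\,\ell\,\delta\,\log_2n,\qquad\|z-\omega^\star\|_1\le9\,\delta n .
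\]
Algorithm \ref{alg} terminates almost surely and returns such a point, after rescaling. In expectation, it executes step 2 at most $2\log_2n$ times. \eod
\end{theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

\begin{remark}
The constants are large and have not been optimized, so the gain over the $\sqrt n$ bound is asymptotic. The proof uses $T$ only at points obtained from the closure of $\dom\bar\psi$ by moving each discrete block by at most $2^{10}\delta$. The hypotheses on $T$ are needed only on that set. \eod
\end{remark}

\subsection{Pure generalized Nash equilibria}
We now apply Theorem \ref{th:main} to the game.

\begin{theorem}\label{th:game}
Let Assumptions \ref{as:mon}--\ref{as:ex} hold. Starting from any variational MS-GNE $(x^\star,\lambda^\star)$, Algorithm \ref{alg} applied to \eqref{eq:kkt} returns a pure variational $(\varepsilon,\kappa)$-GNE $z$ of the game \eqref{eq:game}, with
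\[
\varepsilon=2^{19}\,\ell_F\,\delta\log_2n,\qquad\kappa=2^{19}\,\ell_H\,\delta\log_2n,\qquad\|z-x^\star\|_1\le9\,\delta n .
\]
\eod
\end{theorem}
\begin{proof}
Since $\ell\le2\ell_F$, Theorem \ref{th:main} gives a pure $\varepsilon$-solution $(z,\nu)$ and the distance bound. Put $\lambda=\theta\nu$. Varying only $z_i$ in \eqref{eq:pure} gives \eqref{eq:inc}. Increasing only $\nu_j$ gives $(\rho-Hz)_j\ge-\varepsilon/\theta=-\kappa$. If $\nu_j>0$, decreasing it gives $(\rho-Hz)_j\le\kappa$. Set $\tilde\rho_j=(Hz)_j$ if $\nu_j>0$ or $(Hz)_j>\rho_j$, and $\tilde\rho_j=\rho_j$ otherwise. Then \eqref{eq:cap} holds.
\end{proof}

The theorem also yields bounds on the usual additive regret, and exact feasibility.

\begin{corollary}\label{co:regret}
In the setting of Theorem \ref{th:game}, the following hold.
\begin{enumerate}[(i)]
\item In the game with capacities $\tilde\rho$, agent $i$ can gain at most $\varepsilon$ times the $\|\cdot\|_1$-diameter of $\dom c_i$. If $J_i$ is $\sigma$-strongly convex in $z_i$ with $\sigma>0$, it can gain at most $n_i\varepsilon^2/(2\sigma)$, whatever the ranges of its variables.
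\item Suppose that Assumption \ref{as:ex} holds with each capacity lowered by $\kappa$, and apply the theorem to that game. Then $Hz\le\rho$. Every deviation that respects $\rho$ satisfies $G_i(\zeta_i)\le\varepsilon\|\zeta_i-z_i\|_1+2\kappa\sum_j\lambda_j$, where $j$ runs over the nonzero rows of $H_i$. \eod
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:gain}, since $\varepsilon a-\sigma a^2/2\le\varepsilon^2/(2\sigma)$ in each block. In part (ii), we have $\rho_j-2\kappa\le\tilde\rho_j\le\rho_j$. Hence $z$ is feasible, and a feasible deviation has $(H_i(\zeta_i-z_i))_j\le2\kappa$ whenever $\lambda_j>0$. Now use \eqref{eq:gain}.
\end{proof}

\subsection{Semi-decentralized implementation}
Suppose that $T$ is $L$-Lipschitz. Step 2 of Algorithm \ref{alg} can then be carried out by the FoRB splitting \cite{malitsky20}, which is the Euclidean case of the method in \cite{ananduta21}. Working in normalized units, let $\phi=\overline{\psi^z}$, $\gamma=1/(4L)$ and $\omega^{(0)}=\omega^{(-1)}=x$, and iterate
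\begin{equation}\label{eq:forb}
\begin{aligned}
\omega^{(j+1)}&=\prox_{\gamma\phi}\big(\omega^{(j)}-\gamma(2T(\omega^{(j)})-T(\omega^{(j-1)}))\big),\\
v^{(j+1)}&=\gamma^{-1}(\omega^{(j+1)}-\omega^{(j)})+2T(\omega^{(j)})-T(\omega^{(j-1)}).
\end{aligned}
\end{equation}
For $j\ge1$, we have $-v^{(j)}\in\partial\phi(\omega^{(j)})$. By Lemma \ref{le:env}, we obtain a mixed solution as soon as $\|v^{(j)}-T(\omega^{(j)})\|\le1$.

\begin{proposition}\label{pr:forb}
Let Assumption \ref{as:T} hold and let $T$ be $L$-Lipschitz. Given the initial mixed solution, Algorithm \ref{alg} with \eqref{eq:forb} uses $O((nL/\ell)^2+\log n)$ FoRB iterations in expectation. \eod
\end{proposition}
\begin{proof}
See Appendix \ref{ap:forb}.
\end{proof}

For the game, $\phi$ is separable across agents and prices. Each agent samples its own anchor, performs its own proximal step, and splits the result into a lottery. These local operations are elementary for blocks in $\mc K^{\rm s}$ and are convex programs for explicitly listed finite sets. For a general compact set, they require access to the convex envelope of the local cost. A coordinator only updates the prices and adds up the scalars in the acceptance and stopping tests.

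\section{Illustrative examples}\label{sec:ex}

\subsection{Discrete flows and Cournot markets}
Suppose that each agent sends an integer flow along a path with at most $P$ capacitated links, as in \cite{sagratella17}, and has a convex private cost. Let the congestion costs be nonlinear and agent-specific, with a monotone $L$-Lipschitz pseudogradient. A potential need not exist. Here $\delta=1$ and $\ell_H=\sqrt P$, so Theorem \ref{th:game} gives $\varepsilon=O(L\log n)$ and $\kappa=O(\sqrt P\log n)$. The capacity adjustment is only logarithmic even on a link used by all $N$ agents.

In the Cournot model with minimum bids of \cite{ananduta21}, the supply of a firm to each of $M$ markets lies in $\{0\}\cup[\underline y,\overline y]$. Treat the supplies as blocks in $\mc K^{\rm s}$, and list the production limits among the rows of $H$. Then $\delta=\underline y$ and $\ell_H=\sqrt2$. Suppose that the costs are $\sigma$-strongly convex in the firm's own supplies, and that the prices, possibly nonlinear, satisfy Assumptions \ref{as:mon}--\ref{as:inf}. After the limits are adjusted by $O(\underline y\log n)$, each firm has regret $O(M(\ell_F\,\underline y\log n)^2/\sigma)$, independently of $\overline y$.

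\subsection{Integer zeros and vector balancing}
Take $\psi=\iota_{\Z^n}$ in Theorem \ref{th:main}, and $\zeta=z\pm e_k$ in \eqref{eq:pure}. Since $\mathrm{Id}-S$ is monotone and $2$-Lipschitz for nonexpansive $S$, we obtain the following.

\begin{corollary}
Let $n\ge2$. If $T\colon\R^n\to\R^n$ is monotone, $L$-Lipschitz and has a zero, then $\|T(z)\|_\infty\le2^{18}L\log_2n$ for some $z\in\Z^n$. If $S\colon\R^n\to\R^n$ is nonexpansive in the Euclidean norm and has a fixed point, then $\|S(z)-z\|_\infty\le2^{19}\log_2n$ for some $z\in\Z^n$. \eod
\end{corollary}

Next, let $A\in\R^{q\times p}$ have columns of norm at most one. Take $T(x,y)=\col(A^\top y,-Ax)$ with $x\in\{-1,1\}^p$ and $y\in\R^q$. Theorem \ref{th:main} gives signs with $\|Ax\|_\infty=O(\log(p+q))$, so it extends the classical logarithmic bound for the Koml\'os problem to nonlinear monotone operators.

For affine $T$ and scalar blocks, a better bound is known. By \cite[Theorem 1.1]{guo26}, vectors of norm at most one have a signed sum of maximum norm below $3\sqrt{2\pi}$. Linear discrepancy is at most twice hereditary discrepancy \cite{lovasz86}. Hence some point in the support of the initial lottery is a pure $O(\ell\delta)$-solution.

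\subsection{Limits of the result}
The first example shows that no theorem about choosing a good rounding can cover nonlinear games.

\begin{example}[Every rounding fails]\label{ex:round}
Let $n$ agents choose $z_k\in\Z+\frac12$, and let $F(z)=z-\frac12\|z\|e_1$. This map is $\frac12$-strongly monotone and $\frac32$-Lipschitz. It is the pseudogradient of the costs $J_k(z)=\int_0^{z_k}F_k(a,z_{-k})\,da$. The unique relaxed equilibrium is $0$. At each of its roundings $z\in\{-\frac12,\frac12\}^n$, we have $F_1(z)\le\frac12-\frac{\sqrt n}4$. \eod
\end{example}

\begin{example}[Monotonicity cannot be dropped]
Let $z_1,\dots,z_{n-1}\in\{-\frac12,\frac12\}$ and $z_n\in\R$, with no private costs, and let $T(z)=(\sum_{k<n}|z_k|)\,e_n$. All of Assumption \ref{as:T} except monotonicity holds, with $\ell=\delta=1$ and $\omega^\star=0$. A pure $\varepsilon$-solution requires $\varepsilon\ge(n-1)/2$. \eod
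\end{example}

\begin{example}[Optimality up to the logarithm]
Let $z_1,z_2\in\{-\frac\delta2,\frac\delta2\}$ and $J_1=-J_2=\ell_Fz_1z_2$. In each pure profile, one agent gains $\ell_F\delta^2/2$ by a move of length $\delta$, so $\varepsilon\ge\ell_F\delta/2$. Adding the two constraints $\pm\ell_Hz_1/\sqrt2\le0$, which the relaxed equilibrium $0$ satisfies, forces $\kappa\ge\ell_H\delta/\sqrt8$. \eod
\end{example}

\section{Conclusion}
In a monotone game, indivisibility costs at most a logarithmic factor times the influence of one indivisible decision. A pure profile with this accuracy can be recovered from any variational MS-GNE by solving logarithmically many convex games. Two questions remain open. The first is whether the factor $\log n$ can be removed for nonlinear operators, as it can for affine operators with scalar blocks. The second is whether monotonicity on the relaxed local feasible sets alone is enough.

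\appendix

\section{Proofs of Lemmas \ref{le:env} and \ref{le:exist}}\label{ap:basic}

\textit{Proof of Lemma \ref{le:env}:} For $k\in\mc K^{\rm b}$, the convex hull of the graph of $\psi_k$ over $Z_k$ is compact, and $\bar\psi_k$ is its lower boundary. Hence $\bar\psi_k$ is closed, and each of its finite values is attained by a finite convex combination of points of the graph.

For $k\in\mc K^{\rm s}$, the linear interpolant on the closed interval $\conv Z_k$ is the supremum of the underlying convex function and of its chord lines over the gaps. It is therefore closed and convex, and it dominates every convex minorant of $\psi_k$. Each of its values is attained at one point of $Z_k$, or by combining the two endpoints of a gap.

Taking products, each $x$ in the domain of $\phi:=\sum_k\bar\psi_k+\psi_0$ is the mean of a lottery with $\E_\mu\psi=\phi(x)$. By Jensen's inequality, the convex minorant $\phi$ dominates all others. This proves (i).

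The functions $\psi+\ip v\cdot$ and $\bar\psi+\ip v\cdot$ have the same infimum $\alpha$, and
\[
\alpha\le\bar\psi(x)+\ip vx\le\E_\mu[\psi+\ip v\cdot].
\]
Each of the two statements in (ii) says that both inequalities are equalities. \qedd

\medskip
We use the following standard fact twice. If $B$ is continuous and $\phi$ is proper, closed and convex with bounded domain, then there is $\hat x\in\dom\phi$ with
\begin{equation}\label{eq:vi}
\ip{B(\hat x)}{\omega-\hat x}+\phi(\omega)-\phi(\hat x)\ge0\qquad\text{for all }\omega .
\end{equation}
Indeed, by Brouwer's theorem, the map $\omega\mapsto\prox_\phi(\omega-B(\omega))$ has a fixed point in the closure of $\dom\phi$.

\medskip
\textit{Proof of Lemma \ref{le:exist}:} Let $\phi=\overline{\psi^z}$ and let $C$ be a closed ball centered at the mean $x$ of $\mu$. Apply \eqref{eq:vi} to $T$ and $\phi+\iota_C$. Taking $\omega=x$ gives
\[
\ip{T(\hat x)}{\hat x-x}+\phi(\hat x)\le\phi(x).
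\]
By monotonicity, $\ip{T(\hat x)}{\hat x-x}\ge\ip v{\hat x-x}-\|\hat x-x\|$. Since $\bar\psi+s\|\cdot-z\|_1$ is a convex minorant of $\psi^z$ and $-v\in\partial\bar\psi(x)$, we also have $\phi(\hat x)\ge\bar\psi(x)-\ip v{\hat x-x}+s\|\hat x-z\|_1$. Therefore,
\[
s\|\hat x-z\|_1-\|\hat x-x\|\le\phi(x)-\bar\psi(x).
\]
As $s>1$, this bounds $\hat x$ independently of the radius of $C$. For a large radius, $\hat x$ lies in the interior of $C$, and convexity gives $-T(\hat x)\in\partial\phi(\hat x)$. \qedd

\section{Proof of Lemma \ref{le:half}}\label{ap:half}
We use three standard facts about a uniformly random sign vector $\xi\in\{-1,1\}^{\mc K}$. Say that a function $G$ of $\xi$ has differences $b=(b_k)_{k\in\mc K}$ if flipping $\xi_k$ always changes $G$ by at most $2b_k$ in norm.
\begin{enumerate}
\item[(F1)] If a vector-valued $G$ has differences $b$, then $\E\|G-\E G\|^2\le\|b\|^2$. This is the Efron--Stein inequality \cite[Theorem 3.1]{blm13}, summed over the components.
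\item[(F2)] If real-valued $G_1,\dots,G_M$ have differences $b$, then $\E\max_jG_j\le\max_j\E G_j+\|b\|\sqrt{2\ln M}$. This combines the sub-Gaussian estimate for bounded differences with the maximal inequality \cite[Sections 6.1 and 2.5]{blm13}.
\item[(F3)] If $\mc A\subset\R^{\mc K}$ is bounded and the functions $\chi_k\colon\R\to\R$ are $1$-Lipschitz with $\chi_k(0)=0$, then $\E\sup_{a\in\mc A}\sum_k\xi_k\chi_k(a_k)\le\E\sup_{a\in\mc A}\sum_k\xi_ka_k$. This is the Ledoux--Talagrand contraction principle \cite[Theorem 11.6]{blm13}.
\end{enumerate}
Let $x$ be the mean of $\mu$. Call $z\in\supp\mu$ \emph{good} if $D(\mu,z)\le4m$. By Markov's inequality, $z\sim\mu$ is good with probability at least $3/4$. By Jensen's inequality, a good anchor satisfies $\|z-x\|_1\le4m$. Define
\[
\clip(a;b):=\max\{-b,\min\{a,b\}\},\qquad\Gamma(f,\eta):=\sum_{k\in\mc K}\clip\big(\ip{f_k}{\eta_k};\,s\|\eta_k\|\big).
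\]
We first show that the new solution can be far from the anchor only if $v'-v$ is correlated with the sampling noise, as measured by $\Gamma$. We then show that the possible vectors $v'$ form too small a family for this to happen often.

\medskip
\textit{Step 1: Comparison with the old solution.} Let $z$ be good and let $(\mu',v')$ be a mixed solution for $\psi^z$, with mean $x'$. Put $f=v'-v$ and $u=x'-x$.

Fix $\zeta\in\supp\mu'$ and $\tilde z\in\supp\mu$, and let $\eta=z-\tilde z$. Let $\hat z$ agree in each block with either $z$ or $\tilde z$. Since $\mu$ is a product distribution, $\hat z\in\supp\mu$. In particular, $w(\hat z)=0$. The two minimality properties give
\begin{align*}
\psi(\zeta)+s\|\zeta-z\|_1+w(\zeta)+\ip{v'}\zeta&\le\psi(\hat z)+s\|\hat z-z\|_1+\ip{v'}{\hat z},\\
\psi(\hat z)+\ip v{\hat z}&\le\psi(\zeta)+\ip v\zeta .
\end{align*}
Adding them and subtracting $\ip f{\tilde z}$, we get
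\[
s\|\zeta-z\|_1+w(\zeta)+\ip f{\zeta-\tilde z}\le s\|\hat z-z\|_1+\ip f{\hat z-\tilde z}.
\]
Block $k$ contributes $\ip{f_k}{\eta_k}$ to the right-hand side if $\hat z_k=z_k$, and $s\|\eta_k\|$ if $\hat z_k=\tilde z_k$. Choosing the smaller value in each block makes the right-hand side at most $\Gamma(f,\eta)$. Averaging over $\zeta\sim\mu'$ and $\tilde z\sim\mu$ yields
\begin{equation}\label{eq:comp}
sD(\mu',z)+\E_{\mu'}w+\ip fu\le\E_{\tilde z}\Gamma(f,z-\tilde z)\le sD(\mu,z)\le4sm .
\end{equation}
By monotonicity and the tolerance in Definition \ref{def:sol}, $\ip fu\ge-2\|u\|_1$. Moreover, $\|u\|_1\le D(\mu',z)+4m$. Hence
\[
(s-2)D(\mu',z)+\E_{\mu'}w\le(4s+8)m,
\]
so $D(\mu',z)\le5m$. Since $w$ is convex, we conclude that
\begin{equation}\label{eq:apriori}
\|x'-x\|_1\le9m,\qquad w(x')\le5sm .
\end{equation}
Substituting the first bound into \eqref{eq:comp} gives
\begin{equation}\label{eq:goal}
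sD(\mu',z)\le18m+\E_{\tilde z}\Gamma(v'-v,z-\tilde z).
\end{equation}

\textit{Step 2: Few classes of small diameter.} Let $\mc S$ be the set of all pairs $(x',v')$ that arise in Step 1, over all good anchors and all mixed solutions. This set is not random. It is bounded, by \eqref{eq:apriori} and the continuity of $T$.

Give each pair the label $a\in\Z^{\mc K^{\rm u}}$, where $a_k$ is $(x_k'-x_k)/(2R)$ rounded toward zero. Then $(|x'_k-x_k|-R)_+\ge R|a_k|$, so \eqref{eq:apriori} gives $\sum_k\tau_k|a_k|\le5m/R$. By \eqref{eq:inv}, the number of labels that occur is at most
\begin{equation}\label{eq:count}
e^{5m/R}\prod_{k\in\mc K^{\rm u}}\sum_{j\in\Z}e^{-\tau_k|j|}\le e^{5m/R}\prod_{k\in\mc K^{\rm u}}(1+4e^{-\tau_k})\le e^{9m/R}.
\end{equation}
Call the set of pairs with a given label a class. Two means in the same class differ by at most $4R$ in each block; for $k\in\mc K^{\rm b}$, this holds because $Z_k$ has diameter at most $1$. They also differ by at most $18m$ in $\|\cdot\|_1$. Their Euclidean distance is therefore at most
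\[
\Delta:=\sqrt{72Rm}=1536\sqrt m .
\]

\textit{Step 3: One class.} Fix a vector $\eta$ supported on the discrete blocks and a nonempty class $\mc C$. Write $\xi\eta=\col((\xi_k\eta_k)_{k\in\mc K})$, let $t=2^{10}$, and define the continuous operator
\[
B(\omega):=\E_\xi\,T(\omega+t\xi\eta).
\]
Let $C$ be the closed convex hull of the means in $\mc C$. Its diameter is at most $\Delta$.

Fix a good anchor $z^0$, and write $\phi^z=\overline{\psi^z}$. For each good $z$, we have $|\psi^z-\psi^{z^0}|\le s\|z-z^0\|_1\le8sm$ on $\dom\psi$. Hence $|\phi^z-\phi^{z^0}|\le8sm$ on their common domain.

Apply \eqref{eq:vi} to $B$ and $\phi^{z^0}+\iota_C$. This gives a point $\hat x\in C$ that does not depend on $\xi$. If $(x',v')\in\mc C$ arises from the anchor $z$, then $-v'\in\partial\phi^z(x')$ by Lemma \ref{le:env}. Thus
\begin{align*}
\ip{B(\hat x)}{x'-\hat x}+\phi^{z^0}(x')-\phi^{z^0}(\hat x)&\ge0,\\
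\ip{v'}{\hat x-x'}+\phi^z(\hat x)-\phi^z(x')&\ge0 .
\end{align*}
Adding the two inequalities gives
\begin{equation}\label{eq:center}
\ip{v'-B(\hat x)}{x'-\hat x}\le16sm\qquad\text{for all }(x',v')\in\mc C .
\end{equation}

Let $g(\xi)=T(\hat x+t\xi\eta)-B(\hat x)$. This function has mean zero and, by the influence bound, differences $(t\|\eta_k\|)_k$. By (F1), $\E_\xi\|g(\xi)\|\le t\|\eta\|$. With $r=v'-T(x')$, monotonicity of $T$ at the points $x'$ and $\hat x+t\xi\eta$ reads
\[
\ip{v'-B(\hat x)-r-g(\xi)}{x'-\hat x-t\xi\eta}\ge0 .
\]
Since $\|r\|\le1$, this and \eqref{eq:center} imply
\[
t\ip{v'-B(\hat x)}{\xi\eta}\le16sm+(1+\|g(\xi)\|)(\Delta+t\|\eta\|).
\]
The right-hand side is the same for all pairs in $\mc C$, and $\E_\xi\ip{B(\hat x)-v}{\xi\eta}=0$. Therefore,
\[
\E_\xi\sup_{\mc C}\ip{v'-v}{\xi\eta}\le\Phi(\eta):=\frac{16sm}t+\Big(\frac1t+\|\eta\|\Big)(\Delta+t\|\eta\|).
\]
The function $\clip(\cdot\,;b)$ is odd and $1$-Lipschitz. Hence $\Gamma(f,\xi\eta)=\sum_k\xi_k\clip(\ip{f_k}{\eta_k};s\|\eta_k\|)$, and (F3) gives
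\begin{equation}\label{eq:class}
\E_\xi\sup_{\mc C}\Gamma(v'-v,\xi\eta)\le\Phi(\eta).
\end{equation}

\textit{Step 4: All classes.} Define
\[
X(\eta):=\max\Big\{0,\ \sup_{(x',v')\in\mc S}\Gamma(v'-v,\eta)\Big\}.
\]
For each class, the supremum in \eqref{eq:class} is a function of $\xi$ with differences $(s\|\eta_k\|)_k$. By \eqref{eq:count} and $m\ge R$, $X(\xi\eta)$ is a maximum of at most $1+e^{9m/R}\le e^{10m/R}$ such functions, counting the zero function. By (F2),
\begin{equation}\label{eq:all}
\E_\xi X(\xi\eta)\le\Phi(\eta)+s\|\eta\|\sqrt{20m/R}.
\end{equation}

Now let $\eta=z-\tilde z$ with $z,\tilde z\sim\mu$ independent. This vector is supported on the discrete blocks. Its blocks are independent and symmetric, so $\xi\eta$ has the same law as $\eta$. Since $\|\eta_k\|\le1$,
\[
\E\|\eta\|^2\le\E\|\eta\|_1=W(\mu)\le m .
\]
Averaging \eqref{eq:all} over $\eta$, and using $1/t\le0.01\sqrt m$, we obtain
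\begin{align*}
18m+\E X(z-\tilde z)&\le18m+\frac{16sm}t+1.01\,(1536+t)\,m+sm\sqrt{20/R}\\
&\le(0.0002+0.0157+0.0198+0.0248)\,sm\ \le\ \frac{sm}{16}.
\end{align*}
Since $X\ge0$, Markov's inequality shows that $18m+\E_{\tilde z}X(z-\tilde z)\le sm/4$ with probability at least $3/4$ over $z$. With probability at least $1/2$, this holds and $z$ is good. In that event, \eqref{eq:goal} gives $D(\mu',z)\le m/4$ for every mixed solution for $\psi^z$. \qedd

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
We work with $\ell=\delta=1$.

\medskip
\textit{Invariants:} We claim that, initially and after each round, the current $\psi$ is $1$-granular, $(\mu,v)$ is a mixed solution for it, and \eqref{eq:inv} holds. Initially, this follows from Lemma \ref{le:env}, $W(\mu)\le n$ and $e^{-11}\le1/R$.

Consider a completed round, and let $\psi^+$ be the updated function. It is $1$-granular. The triangle inequality gives $W(\mu')\le2D(\mu',z)\le m/2$.

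Each $k\in\mc M$ has $|x_k'-z_k|\ge R-2$, and $\|x'-z\|_1\le m/4$. Hence $|\mc M|\le m/(4(R-2))$, and the updated counters satisfy
\[
\sum_{k\in\mc K^{\rm u}}e^{-\tau_k}\le\frac1e\Big(\frac mR+\frac m{4(R-2)}\Big)\le\frac m{2R}.
\]

It remains to check that the discarded walls are not needed. Consider the open set of points $\omega$ with $|\omega_k-x_k|<R-1$ for all $k\in\mc K^{\rm u}\setminus\mc M$. It contains $x'$. By Lemma \ref{le:env}(i), the envelope of a block in $\mc K^{\rm s}$ at $\omega_k$ depends only on the values within distance $1$ of $\omega_k$. Since $w_k$ vanishes within distance $R$ of $x_k$, the functions $\overline{\psi^+}$ and $\overline{\psi^z}$ agree on this open set. Thus $-v'\in\partial\overline{\psi^+}(x')$, and
\[
\overline{\psi^+}(x')\le\E_{\mu'}\psi^+\le\E_{\mu'}\psi^z=\overline{\psi^z}(x')=\overline{\psi^+}(x').
\]
By Lemma \ref{le:env}(ii), $(\mu',v')$ is a mixed solution for $\psi^+$. This proves the claim.

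\medskip
\textit{Termination:} By Lemmas \ref{le:env} and \ref{le:exist}, step 2 can always be executed. By Lemma \ref{le:half}, each draw passes both tests with probability at least $1/2$. The number $Q$ of rounds is zero if $n\le R$. Otherwise,
\[
Q=\lceil\log_2(n/R)\rceil\le\log_2n-14 .
\]
The expected number of draws is therefore at most $2\log_2n$.

\medskip
\textit{Accuracy:} From now on, let $\psi$ denote the original function and $\psi+\pi$ the final one. Each round adds a switching cost of slope $s$ to every block. The counter $\tau_k$ starts at $11$, grows by one per round, and restarts at $1$ after each round in which $w_k$ is kept. Its values in those rounds thus sum to at most $Q+10$. It follows that
\[
|\pi(\zeta)-\pi(\zeta')|\le s(2Q+10)\|\zeta-\zeta'\|_1\qquad\text{for all }\zeta,\zeta',
\]
and $\pi=0$ if $Q=0$.

Let $(\mu,v)$ be the final mixed solution, $x$ its mean, and $z$ the output. Then $\|z-x\|_1\le W(\mu)\le2^{-Q}n\le R$. The vector $z-x$ is supported on the discrete blocks. Changing them one at a time gives $\|T(z)-T(x)\|\le R$, so $\|T(z)-v\|\le R+1$.

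Since $z$ minimizes $\psi+\pi+\ip v\cdot$, inequality \eqref{eq:pure} holds with $\varepsilon=R+1$ if $Q=0$, and with $\varepsilon=s(2Q+10)+R+1$ otherwise. Both values are at most $2s\log_2n=2^{18}\log_2n$.

\medskip
\textit{Distance:} Each round moves the mean by at most $4m+m/4$ in $\|\cdot\|_1$. Summing over the rounds gives $\|z-\omega^\star\|_1\le\frac{17}2(1-2^{-Q})n+2^{-Q}n\le9n$. \qedd

\section{Proof of Proposition \ref{pr:forb}}\label{ap:forb}
Normalization turns $L$ into $L/\ell$, so we may assume that $\ell=\delta=1$. Step 2 is executed only for good anchors. By Lemmas \ref{le:env} and \ref{le:exist} and by \eqref{eq:apriori}, there is $\hat\omega\in\zer(T+\partial\phi)$ with $\|\hat\omega-x\|\le9m$.

We use the Lyapunov argument of \cite{malitsky20}. Put $d_j=\omega^{(j)}-\omega^{(j-1)}$ and $b_j=T(\omega^{(j)})-T(\omega^{(j-1)})$, so that $\gamma\|b_j\|\le\|d_j\|/4$. The residual is
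\[
r_{j+1}:=v^{(j+1)}-T(\omega^{(j+1)})=\gamma^{-1}d_{j+1}-b_{j+1}+b_j .
\]
Monotonicity of $T+\partial\phi$ gives $\ip{r_{j+1}}{\omega^{(j+1)}-\hat\omega}\le0$. Multiply by $2\gamma$, expand, and use $2\gamma|\ip{b_j}{d_{j+1}}|\le\frac14(\|d_j\|^2+\|d_{j+1}\|^2)$. This yields $V_{j+1}+\frac12\|d_{j+1}\|^2\le V_j$, where
\[
V_j:=\|\omega^{(j)}-\hat\omega\|^2-2\gamma\ip{b_j}{\omega^{(j)}-\hat\omega}+\tfrac14\|d_j\|^2\ge0 .
\]
Hence $\sum_j\|d_j\|^2\le2V_0\le162m^2$. Since $\|r_{j+1}\|\le5L\|d_{j+1}\|+L\|d_j\|$, we get
\[
\sum_{j\ge1}\|r_j\|^2\le36L^2\cdot162m^2\le(77Lm)^2 .
\]
The stopping test is thus met within $\lceil(77Lm)^2\rceil$ iterations. Each round needs at most two calls in expectation. Summing over $m=n,n/2,n/4,\dots$ proves the claim. \qedd

\end{document}
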